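\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ex}{\mathds{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\Zm}{\mathsf{Z}^{\mathrm{m}}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\hX}{\widehat{\mathsf{X}}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\Hm}{H_{\mathrm{m}}}
\newcommand{\Hh}{H_{\mathrm{h}}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Constant average gap and third-order rates for decoupling]{One-Shot Bounds with Constant Average Gap and Third-Order Rates for Quantum Information Decoupling}
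\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study quantum information decoupling in trace distance, where Alice applies a unitary drawn from an exact $2$-design and discards a subsystem. For every finite-dimensional state, we bound the number of qubits that she can keep at error $\eps$ from both sides by the measured smooth min-entropy at the same $\eps$. Before rounding to an admissible dimension, the gap between the two bounds is below $5.4$ qubits on average over $\eps\in(0,1)$, and it is $O(1+\log(1/\delta))$ outside a set of errors of measure $\delta$. The constants are universal. The underlying error bounds hold for every decoupling channel. If either the state or the channel is an $n$-fold tensor power with positive information variance, they determine the error within $O(n^{-1/2})$, uniformly in the other one. For i.i.d.\ states with positive variance and fixed $\eps$, the $O(\log n)$ remainder in the expansion of Shen, Gao and Cheng becomes $O(1)$. As an application in the same regime, we show that the best unitary gains at most $\frac14\log n+O(1)$ over a random one. It gains this much on pure states, and only $O(1)$ on states that commute with their environment marginal.
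\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Quantum decoupling is the task of making a system $A$ independent of an environment $E$ by acting on $A$ alone. State merging \cite{HOW07} and many other coding problems reduce to it \cite{DBWR14}.

In the standard protocol, Alice holds the part $A=A_1C$ of a state $\rho_{AE}$, applies a random unitary $U$ and discards $A_1$. More generally, she may follow $U$ by any channel $\mathcal{T}_{A\to C}$, whose Choi state we denote by $\omega_{A'C}$. The average error is
\begin{equation}\label{eq:Delta}
\Delta:=\frac12\,\Ex_U\big\|\mathcal{T}(U\rho_{AE}U^\dagger)-\omega_C\otimes\rho_E\big\|_1 .
\end{equation}
Here $U$ is drawn from the Haar measure or from any other exact unitary $2$-design, and our bounds do not depend on which. For $\mathcal{T}=\Tr_{A_1}$, the \emph{maximal remainder dimension} $\ell^\eps(A|E)_\rho$ is the largest divisor $|C|$ of $|A|$ for which $\Delta\le\eps$.

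Shen, Gao and Cheng \cite{SGC24} bounded $\log\ell^\eps$ from below and above by
\[
\tfrac12\big(\log|A|+\Hh^{1-\eps+3\delta}(A|E)_\rho\big)\quad\text{and}\quad\tfrac12\big(\log|A|+\Hh^{1-\eps-2\delta}(A|E)_\rho\big),
\]
up to terms of order $\log\nu+\log(1/\delta)$. Here $\Hh$ is the conditional hypothesis testing entropy and $\nu$ is the number of distinct eigenvalues of $\rho_E$. Even without $\nu$, a bound of this form has limited precision. A large slack $\delta$ moves the entropy, and a small one costs $\log(1/\delta)$. For $n$ copies, this leaves an uncertainty of order $\log n$.

Our main result, Theorem~\ref{theo:main}, has neither the slack nor the factor $\nu$. Up to rounding $|C|$ to a divisor of $|A|$, it reads
\[
\tfrac12\big(\log|A|+\Hm^\eps(A|E)_\rho-g_\rho(\eps)\big)\le\log\ell^\eps(A|E)_\rho\le\tfrac12\big(\log|A|+\Hm^\eps(A|E)_\rho+\log5\big),
\]
where $\Hm^\eps$ is the measured smooth min-entropy \eqref{eq:Hm}. The function $g_\rho\ge0$ is explicit, and for every state
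\[
\int_0^1g_\rho(\eps)\dd\eps\le2+\log48,\qquad
\mathrm{Leb}\big\{\eps:g_\rho(\eps)>11+7\log\tfrac1\delta\big\}\le\delta .
\]
The function $g_\rho$ cannot be replaced by a universal constant, and the order $\log(1/\delta)$ is optimal (Remark~\ref{rem:sharp}).

The theorem follows from a two-sided error bound for arbitrary channels (Theorem~\ref{theo:channel}). If one of the state and the channel is memoryless with positive information variance, this bound determines $\Delta$ within $O(n^{-1/2})$, with no assumption on the other (Proposition~\ref{prop:normal}). In particular, for $V(A|E)_\rho>0$ and fixed $\eps\in(0,1)$,
\[
\log\ell^\eps(A^n|E^n)_{\rho^{\otimes n}}=\frac n2\big(\log|A|+H(A|E)_\rho\big)+\frac12\sqrt{nV(A|E)_\rho}\,\Phi^{-1}(\eps)+O(1).
\]

As an application, we ask what Alice gains in this regime if she may tailor the unitary to the state. Theorem~\ref{theo:best} shows that she gains at most $\frac14\log n+O(1)$, so the second-order rate of \cite{SGC24} is optimal among all unitaries. For pure states she gains exactly this much, so random unitaries are suboptimal at third order. If $\rho_{AE}$ commutes with $\one_A\otimes\rho_E$, she gains $O(1)$.

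Section~\ref{sec:notation} introduces the quantities we need and lists the relations between them. Section~\ref{sec:main} states the decoupling results. Sections~\ref{sec:ach} and~\ref{sec:conv} prove the achievability and converse bounds, and Section~\ref{sec:spectra} proves the relations that make them match. Section~\ref{sec:best} treats the best unitary, and Section~\ref{sec:concl} lists what remains open.

\subsection{Comparison with existing results}

The closest one-shot result after \cite{SGC24} is that of Regula and Tomamichel \cite[Theorem~17]{RT26}. They bound $\Delta$ by a smoothing parameter plus the square root of a measured smooth collision term. This already removes $\nu$ from the achievability bound. Shteyner, Gangwar and Gour \cite{SGG26} extend it to general channels. These bounds still smooth at $\eps-\delta$ and pay $\log(1/\delta)$. Our proof uses one further fact: the mass removed by smoothing leaves room below the target state, and this room absorbs fluctuations of the rest.

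For privacy amplification, Regula and Cheng \cite{RC26} recast the leftover hash lemma as a testing problem with a quadratic constraint. For suitable hash families they determine the error, and one minus the error, up to constant factors. Lemma~\ref{lemm:test} below follows their viewpoint, but lets the quadratic term lower the ceiling on the test. For Haar-random decoupling by partial trace, Cheng, Gao, Li and Qiu \cite{CGLQ26} determine the exact error and strong converse exponents in trace distance. Berta, Cheng and Yao \cite{BCY26} study the relative entropy criterion. Neither constant factors in the error nor exponents locate $\log\ell^\eps$ within $O(1)$ at a fixed $\eps$.

We handle general channels through the joint state--channel representation of Cheng, Dupuis and Gao \cite{CDG24}, who used it to obtain R\'enyi bounds in both directions. We are not aware of an earlier normal approximation for general channels.

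Bounds expanded to the constant term were studied for classical secure randomness by Hayashi \cite{Hay18}. For quantum hypothesis testing, the third-order term $\frac12\log n$ is due to Cheng and Liu \cite{CL26} (converse) and Grootveld and Wilde \cite[Theorem~2.1]{GW26} (achievability). For $V(A|E)_\rho>0$, their result gives
\[
\Hh^{1-\eps}(A^n|E^n)_{\rho^{\otimes n}}=nH(A|E)_\rho+\sqrt{nV(A|E)_\rho}\,\Phi^{-1}(\eps)-\tfrac12\log n+O(1).
\]
By our expansion, $\frac12(\log|A^n|+\Hh^{1-\eps})$ therefore falls short of $\log\ell^\eps$ by $\frac14\log n+O(1)$. This is why Theorem~\ref{theo:main} uses a different entropy from \cite{SGC24}. For i.i.d.\ states, the lower bound in our Lemma~\ref{lemm:product} corresponds to \cite[Proposition~2.4]{GW26}, which is proved by Schur--Weyl duality. Our proof is different, needs no permutation symmetry, and has dimension-free constants.

\section{Notation and Information-Theoretic Quantities}\label{sec:notation}

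All systems are finite-dimensional, $|A|\ge2$, and logarithms are natural. We often omit identity factors. For Hermitian $X$ and $Y$, we write $X_+$ and $X_-$ for the positive and negative parts of $X$, and $\{X>Y\}$ for the support projection of $(X-Y)_+$. We use the following standard facts. First, $\Tr X_+=\max_{0\le T\le\one}\Tr[TX]$, which equals $\frac12\|X\|_1$ when $\Tr X=0$. Second, $z\mapsto z/(z+c)$ and $z\mapsto-(1+cz)^{-1/2}$ are operator monotone on $[0,\infty)$ for $c>0$. Third,
\begin{equation}\label{eq:dom}
X_{AE}\le|A|\,\one_A\otimes\Tr_AX_{AE}\qquad\text{for all }X_{AE}\ge0 .
\end{equation}

Random variables in a sum are independent unless a coupling is specified. We write $\sX\preceq\sY$ if $\Pr[\sX>t]\le\Pr[\sY>t]$ for all $t$. The upper quantile and the concentration function are
\[
q_\sX(\eps):=\min\{t:\Pr[\sX>t]\le\eps\},\qquad Q(\sX):=\sup_t\Pr[t\le\sX\le t+1].
\]
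An interval of length $u$ has probability at most $(1+u)Q(\sX)$, and adding an independent variable does not increase $Q$. For $u\ge0$, put
\begin{equation}\label{eq:Gamma}
\Gamma_u(\sX,\sY):=\int_0^1\big(q_\sX(\eps)-q_\sY(\eps)-u\big)_+\dd\eps=\int_{\mathds{R}}\big(\Pr[\sX>t+u]-\Pr[\sY>t]\big)_+\dd t .
\end{equation}
Both integrals are the area of $\{(t,\eps):q_\sY(\eps)\le t<q_\sX(\eps)-u\}$. The first form gives the triangle inequality $\Gamma_{u+v}(\sX,\sY)\le\Gamma_u(\sX,\sX')+\Gamma_v(\sX',\sY)$. The second gives $\Gamma_u(-\sY,-\sX)=\Gamma_u(\sX,\sY)$, and $\Gamma_u(\sX,\sY)\le\Ex(\sX-\sY-u)_+$ for every coupling.

Let $\Theta$ be uniform on $(0,1)$, and define two noise variables by
\[
\Pr[\sL>t]=(1+\e^t)^{-1},\qquad\Pr[\sN>t]=(1+\e^t/12)^{-1/2}.
\]
The variable $\sL$ is symmetric, and $\Ex(\sL-u)_+=\log(1+\e^{-u})$. Under the coupling $\sL=\log(\Theta^{-1}-1)$, $\sN=\log(12(\Theta^{-2}-1))$, we have $\sN-\sL=\log(12(1+\Theta^{-1}))$. Hence
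\begin{equation}\label{eq:noise}
0\le\sN-\sL\le\log24-\log\Theta,\qquad\Ex\sN=\log48,\qquad\Ex\sN_+\le\log96 .
\end{equation}

Let $\rho=\rho_{AE}$ be a state. We restrict $E$ to the support of $\rho_E$, so that $\sigma:=\one_A\otimes\rho_E>0$. Write the spectral decompositions as
\[
\rho=\sum_xr_xP_x\quad(r_1>r_2>\dots>0),\qquad\sigma=\sum_ys_y\Pi_y\quad(0<s_1<s_2<\cdots),
\]
and set
\[
h_x:=r_x\Tr_AP_x,\qquad\bar h_x:=\sum_{x'\le x}h_{x'},\qquad k_y:=\rho^{1/2}\Pi_y\rho^{1/2},\qquad\bar k_y:=\sum_{y'\le y}k_{y'} .
\]
We attach four random variables to $\rho$, which we call its \emph{spectra}:
\begin{align*}
\Ex f(\sZ)&=\sum_{x,y}r_x\Tr[P_x\Pi_y]\,f(\log r_x-\log s_y),&
\Pr[\Zm>t]&=\Tr(\rho-\e^t\sigma)_+,\\
\Ex f(\sZ^+)&=\sum_x\Tr\big[h_x\,f(\log r_x-\log\bar h_x)\big],&
\Ex f(\sZ^-)&=\sum_y\Tr\big[k_y\,f(\log\bar k_y-\log s_y)\big].
\end{align*}
Logarithms are taken on supports, which is harmless because $h_x\le\bar h_x$ and $k_y\le\bar k_y$. A subscript indicates the state when needed.

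The variable $\sZ$ is the Nussbaum--Szko{\l}a log-likelihood ratio \cite{NS09}. For a tensor product it is the sum of the independent variables of the factors. The conditional entropy and the conditional information variance are $H(A|E)_\rho=-\Ex\sZ$ and $V(A|E)_\rho=\mathrm{Var}\,\sZ$. The \emph{measured smooth min-entropy} is
\begin{equation}\label{eq:Hm}
\Hm^\eps(A|E)_\rho:=-q_{\Zm}(\eps)=-\min\big\{t:\Tr(\rho_{AE}-\e^t\,\one_A\otimes\rho_E)_+\le\eps\big\}.
\end{equation}
The divergence behind it is due to Datta and Leditzky \cite{DL15}; see \cite{RT26} for the measured interpretation. We also recall that $\Hh^{1-\eps}(A|E)_\rho=\log\min\{\Tr[\sigma T]:0\le T\le\one,\ \Tr[\rho T]\ge\eps\}$.

The first two lemmas are known. Given $\rho_{AE}$ and a channel with Choi state $\omega_{A'C}$, put
\[
F:=AA',\qquad G:=CE,\qquad\Omega_{FG}:=\rho_{AE}\otimes\omega_{A'C}.
\]
The spectra of $\omega$ and $\Omega$ are taken with $C$ and $G$, respectively, in the role of $E$. Let $d=|A|$ and $\beta=d^2/(d^2-1)\le4/3$. With $|\Psi\rangle_{AA'}$ the maximally entangled state, define
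\[
J_U:=d\,(U^\dagger\otimes\one_{A'})|\Psi\rangle\otimes\one_G,\qquad\Lambda_U(O):=J_U^\dagger O_{FG}J_U .
\]
Let $O_G=\Tr_FO$, and let $O^\circ$ be obtained from $O$ by applying $a\mapsto a-\Tr[a]\one/d$ on both $A$ and $A'$.

\begin{lemm}[Joint state--channel representation \cite{DBWR14,CDG24}]\label{lemm:moments}
We have $\mathcal{T}(U\rho_{AE}U^\dagger)=\Lambda_U(\Omega)$. For a $2$-design and all operators $O,O'$ on $FG$,
\[
\Ex J_UJ_U^\dagger=\one,\qquad\Ex\Lambda_U(O)=O_G,\qquad\Ex\big[\Lambda_U(O)\Lambda_U(O')\big]=O_GO'_G+\beta\Tr_F[O^\circ O'] .
\]
\end{lemm}

Indeed, $\Lambda_U(a\otimes b\otimes c)=d\Tr[UaU^\dagger b^T]\,c$. The claims follow by linearity from $\Ex UaU^\dagger=\Tr[a]\one/d$ and from the identity $\Ex\Tr[UaU^\dagger b]\Tr[Ua'U^\dagger b']=\Tr[aa']\Tr[bb']/(d^2-1)$ for traceless $a,a',b,b'$.

\begin{lemm}[Berry--Esseen theorem \cite{She11}]\label{lemm:BE}
Let $\sZ_n$ be a sum of $n$ independent copies of a variable with mean $-H$, variance $V>0$ and third absolute central moment $\mu_3$. With $\Phi$ the standard normal distribution function,
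\[
\sup_t\Big|\Pr[\sZ_n>t]-\Phi\Big(\frac{-t-nH}{\sqrt{nV}}\Big)\Big|\le\frac{\mu_3}{2V^{3/2}\sqrt n},\qquad\text{so that}\qquad Q(\sZ_n)\le\frac1{\sqrt n}\Big(\frac1{\sqrt{2\pi V}}+\frac{\mu_3}{V^{3/2}}\Big).
\]
\end{lemm}

The next two lemmas are proved in Section~\ref{sec:spectra}.

\begin{lemm}[Relation between spectra]\label{lemm:relation}
For every bipartite state and every $u\ge0$,
\begin{gather}
\Zm\preceq\sZ+\sL\preceq\sZ^++\sN,\label{eq:order}\\
\Ex[\sZ^++\sN]-\Ex\Zm\le2+\log48,\label{eq:mean}\\
\Gamma_{7u+\log24}(\sZ^++\sN,\Zm)\le7\e^{-u}.\label{eq:tail}
\end{gather}
\end{lemm}

\begin{lemm}[Spectra of product states]\label{lemm:product}
Let $\rho=\rho'\otimes\rho''$ be a tensor product of two bipartite states, and put $\eta=Q(\sZ_{\rho'})+Q(\sZ_{\rho''})$. Then for all $t$,
\[
\Pr[\sZ>t]-17\eta\le\Pr[\Zm>t]\le\Pr[\sZ^++\sN>t]\le\Pr[\sZ>t]+11\eta .
\]
\end{lemm}

\section{Quantum Decoupling}\label{sec:main}

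Our main result concerns the standard protocol.

\begin{theo}\label{theo:main}
Let $\rho_{AE}$ be a state, and put $g_\rho(\eps):=q_{\sZ^++\sN}(\eps)-q_{\Zm}(\eps)$. For every factorization $A=A_1C$, every $2$-design and every $\eps\in(0,1)$, the error of $\mathcal{T}=\Tr_{A_1}$ satisfies
\begin{align}
\log|C|\le\tfrac12\big(\log|A|+\Hm^\eps(A|E)_\rho-g_\rho(\eps)\big)\quad&\Longrightarrow\quad\Delta\le\eps,\label{eq:main-ach}\\
\log|C|>\tfrac12\big(\log|A|+\Hm^\eps(A|E)_\rho+\log5\big)\quad&\Longrightarrow\quad\Delta>\eps.\label{eq:main-conv}
\end{align}
Moreover $g_\rho\ge0$, and for every $\delta\in(0,1)$,
\begin{equation}\label{eq:main-gap}
\int_0^1g_\rho(\eps)\dd\eps\le2+\log48,\qquad\mathrm{Leb}\big\{\eps\in(0,1):g_\rho(\eps)>11+7\log\tfrac1\delta\big\}\le\delta .
\end{equation}
\end{theo}

On average over $\eps$, the two thresholds differ by at most $1+\frac12\log240$, which is less than $5.4$ qubits. If $A$ consists of qubits, then $\log\ell^\eps$ is at least the smaller of $\log|A|$ and the threshold in \eqref{eq:main-ach} minus $\log2$.

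We deduce Theorem~\ref{theo:main} from the following bound for arbitrary channels. Its upper bound is proved in Section~\ref{sec:ach} and its lower bound in Section~\ref{sec:conv}.

\begin{theo}\label{theo:channel}
For every state $\rho_{AE}$, every channel $\mathcal{T}_{A\to C}$ and every $2$-design,
\[
\Pr[\Zm_\Omega>\log5]\le\Delta\le\Pr[\sZ^+_\Omega+\sN>0].
\]
\end{theo}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
For the partial trace, $\omega_C=\one/|C|$ and the only nonzero eigenvalue of $\omega_{A'C}$ is $1/|A_1|$. So the spectra of $\Omega$ are those of $\rho$ shifted by $-t$, where
\begin{equation}\label{eq:t}
t:=\log(|A_1|/|C|)=\log|A|-2\log|C| .
\end{equation}
Theorem~\ref{theo:channel} becomes $\Pr[\Zm_\rho>t+\log5]\le\Delta\le\Pr[\sZ^+_\rho+\sN>t]$. This gives \eqref{eq:main-ach} and \eqref{eq:main-conv} by the definition of the quantile. Next, \eqref{eq:order} gives $g_\rho\ge0$, and \eqref{eq:mean} bounds its integral. By \eqref{eq:tail} and Markov's inequality, $g_\rho$ exceeds $7u+\log24+7$ on a set of measure at most $\e^{-u}$. Take $u=\log(1/\delta)$.
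\end{proof}

\begin{remark}
Theorem~\ref{theo:main} contains bounds of the form in \cite{SGC24}, without $\nu$, at every $\eps$. For $2\delta<\eps$, the interval $[\eps-2\delta,\eps]$ contains a point outside the exceptional set in \eqref{eq:main-gap}, and $\Hm^\eps$ is nondecreasing in $\eps$. The definitions also give $\Hh^{1-\eps}\le\Hm^\eps\le\Hh^{1-\eps-\delta}+\log(1/\delta)$ for $\delta<1-\eps$. If one accepts a slack, the achievability bound of \cite{RT26} has a smaller coefficient of $\log(1/\delta)$ than the one obtained in this way.
\end{remark}

\begin{remark}\label{rem:sharp}
Let $E$ be trivial, $\rho_A$ pure, $|C|=2$, $|A_1|=m$, and $U$ Haar distributed. A diagonal entry $b$ of the output has the $\mathrm{Beta}(m,m)$ law, so
\[
\Delta\ge\Ex|b-\tfrac12|=\tfrac12\tbinom{2m}{m}4^{-m}\ge\frac1{4\sqrt m}=:\delta .
\]
Since $\Hm^\eps\ge0$ here, any function $g_\rho$ for which \eqref{eq:main-ach} holds must exceed $\log(m/2)=2\log(1/\delta)-\log32$ on $(0,\delta)$. Thus the order $\log(1/\delta)$ in \eqref{eq:main-gap} cannot be improved.
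\end{remark}

For tensor products, the average estimate turns into a pointwise one.

\begin{prop}[Normal approximation]\label{prop:normal}
If $\Omega=\Omega'\otimes\Omega''$ as a bipartite state, then for every $2$-design
\begin{equation}\label{eq:normal1}
\big|\Delta-\Pr[\sZ_\rho+\sZ_\omega>0]\big|\le18\big(Q(\sZ_{\Omega'})+Q(\sZ_{\Omega''})\big).
\end{equation}
In particular, let the state be $\rho_{AE}^{\otimes n}$ with $n\ge2$, where $\sZ_\rho$ has mean $-H$, variance $V>0$ and third absolute central moment $\mu_3$. Then for every channel on $A^n$, with Choi state $\omega$,
\begin{equation}\label{eq:normal2}
\Big|\Delta-\Ex\,\Phi\Big(\frac{\sZ_\omega-nH}{\sqrt{nV}}\Big)\Big|\le\frac1{\sqrt n}\Big(\frac{25}{\sqrt V}+\frac{63\mu_3}{V^{3/2}}\Big).
\end{equation}
The same bound holds with the roles of $\rho$ and $\omega$ exchanged, for a channel $\mathcal{T}^{\otimes n}$ with $V(A'|C)_\omega>0$ and an arbitrary state on $A^nE$.
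\end{prop}

\begin{proof}
Let $\eta=Q(\sZ_{\Omega'})+Q(\sZ_{\Omega''})$. We have $\Pr[0<\sZ_\Omega\le\log5]\le2Q(\sZ_\Omega)\le\eta$, so \eqref{eq:normal1} follows from Theorem~\ref{theo:channel} and Lemma~\ref{lemm:product}. For \eqref{eq:normal2}, take $\Omega'=\rho^{\otimes\lfloor n/2\rfloor}$ and $\Omega''=\rho^{\otimes\lceil n/2\rceil}\otimes\omega$. Each contains at least $n/3$ copies of $\rho$, so Lemma~\ref{lemm:BE} gives $\eta\le2\sqrt{3/n}\,\big((2\pi V)^{-1/2}+\mu_3V^{-3/2}\big)$. Now apply Lemma~\ref{lemm:BE} once more, conditionally on $\sZ_\omega$. The argument is symmetric in $\rho$ and $\omega$.
\end{proof}

For the standard protocol on $\rho_{AE}^{\otimes n}$, write $H=H(A|E)_\rho$, $V=V(A|E)_\rho$ and
\[
R_n(\eps):=\frac n2(\log|A|+H)+\frac12\sqrt{nV}\,\Phi^{-1}(\eps).
\]
From now on, constants in $O(\cdot)$ may depend on $\rho$ and $\eps$.

\begin{prop}[Third-order asymptotics]\label{prop:third}
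If $V>0$ and $\eps\in(0,1)$, then for any sequence of $2$-designs
\[
\log\ell^\eps(A^n|E^n)_{\rho^{\otimes n}}=R_n(\eps)+O(1).
\]
\end{prop}

\begin{proof}
Put $\sZ_n=\sZ_{\rho^{\otimes n}}$ and $z_n=-nH-\sqrt{nV}\,\Phi^{-1}(\eps)$. With $t$ as in \eqref{eq:t} for the system $A^n$,
\begin{equation}\label{eq:convert}
\log|C|=R_n(\eps)+\tfrac12(z_n-t).
\end{equation}
By Lemma~\ref{lemm:BE} and $\Phi'>0$, for every $c>0$ there is $\kappa>0$ such that, for all large $n$,
\begin{equation}\label{eq:invert}
\Pr[\sZ_n>z_n+\kappa]<\eps-c/\sqrt n,\qquad\Pr[\sZ_n>z_n-\kappa]>\eps+c/\sqrt n .
\end{equation}
Proposition~\ref{prop:normal} gives $|\Delta-\Pr[\sZ_n>t]|\le c/\sqrt n$ for some $c$. So $\Delta\le\eps$ requires $t>z_n-\kappa$, which is the upper bound. Also, $t\ge z_n+\kappa$ suffices for $\Delta\le\eps$.

The choices $|C|=|A|^j$ give values of $t$ from $-n\log|A|$ to $n\log|A|$ in steps of $2\log|A|$. We have $H<\log|A|$, since otherwise $\rho=\sigma/|A|$ and $V=0$. Hence $z_n+\kappa>-n\log|A|$ for large $n$. Either one of these values of $t$ lies in $[z_n+\kappa,z_n+\kappa+2\log|A|]$, or $z_n+\kappa>n\log|A|$ and $|C|=1$ already gives the lower bound.
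\end{proof}

\section{Proof of Achievability Bound}\label{sec:ach}

We first replace the random tests on the output by a single test on $FG$.

\begin{lemm}\label{lemm:test}
There is an operator $W$ on $FG$ with $\Delta\le\Tr[\Omega W]$ and
\begin{equation}\label{eq:W}
0\le W\le\one-\tfrac38\,\one_F\otimes\Tr_F[W^2].
\end{equation}
\end{lemm}

\begin{proof}
Let $T_U=\{\Lambda_U(\Omega)>\Omega_G\}$, and set
\[
S=\Ex T_U,\qquad X=\Ex[J_UT_UJ_U^\dagger],\qquad Y=X-\one_F\otimes S .
\]
Then $\Delta=\Tr[\Omega Y]$. By Lemma~\ref{lemm:moments}, $0\le X\le\one$, and so $-\one\le Y\le\one-S$. Both marginals of a maximally entangled state are maximally mixed, so $\Tr_AY=0$ and $\Tr_{A'}Y=0$. Thus $Y^\circ=Y$ and $Y_G=0$. It follows that
\[
\Ex[T_U\Lambda_U(Y)]=\Tr_F[XY]=\Tr_F[Y^2],\qquad\Ex[\Lambda_U(Y)^2]=\beta\Tr_F[Y^2].
\]
Expanding $\Ex[(T_U-\beta^{-1}\Lambda_U(Y))^2]\ge0$ gives $\Tr_F[Y^2]\le\beta S\le\frac43S$.

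Take $W=Y_+$. Then $\Delta\le\Tr[\Omega W]$ and $W^2\le Y^2$. Since $1-z_+\ge(1-z)/2$ on $[-1,1]$,
\[
\one-W\ge\tfrac12(\one-Y)\ge\tfrac12\,\one_F\otimes S\ge\tfrac38\,\one_F\otimes\Tr_F[W^2].\qedhere
\]
\end{proof}

\begin{proof}[Proof of achievability in Theorem~\ref{theo:channel}]
Let $r_x,P_x,h_x,\bar h_x$ refer to $\Omega_{FG}$, with $\bar h_0=0$. Put $\Omega_x=r_xP_x$ and $B=\frac38\Tr_F[W^2]$, so that $0\le W\le\one-B$. We must show that
\begin{equation}\label{eq:goal}
\Tr[\Omega W]\le\sum_x\Tr\Big[h_x\Big(\one+\frac{\bar h_x}{12r_x}\Big)^{-1/2}\Big],
\end{equation}
since the right-hand side is $\Pr[\sZ^+_\Omega+\sN>0]$. We will remove a part of each $\Omega_x$. On the removed parts, the ceiling $\one-B$ saves enough to pay for the quadratic terms that come from the rest.

Let $c_x=\frac{16}3r_x$. By functional calculus, define $M_x,M_x^-\ge0$ on $G$ through
\begin{equation}\label{eq:riccati}
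M_x+M_x^2/c_x=\bar h_x,\qquad M_x^-+(M_x^-)^2/c_x=\bar h_{x-1}.
\end{equation}
Put $y_x=M_x/c_x$ and $D_x=M_x-M_x^-$. Let $K=\e^{-\xi y_x}$, where $\xi$ is a standard exponential variable. Subtracting the two equations in \eqref{eq:riccati} gives
\[
D_x+y_xD_x+D_xy_x=h_x+D_x^2/c_x\ge h_x .
\]
Integrating the derivative of $\e^{-\xi}KD_xK$ over $\xi\in(0,\infty)$, we obtain
\begin{equation}\label{eq:D1}
D_x=\Ex_\xi\big[K(D_x+y_xD_x+D_xy_x)K\big]\ge\Ex_\xi[Kh_xK]\ge0 .
\end{equation}
In particular $M_x^-\le M_x$. By \eqref{eq:riccati}, $\Tr M_x=\Tr[\bar h_x(\one+y_x)^{-1}]$, while
\[
\Tr M_x^-=\Tr\big[\bar h_{x-1}(\one+M_x^-/c_x)^{-1}\big]\ge\Tr\big[\bar h_{x-1}(\one+y_x)^{-1}\big].
\]
Therefore
\begin{equation}\label{eq:D2}
\Tr D_x\le\Tr\big[h_x(\one+y_x)^{-1}\big].
\end{equation}
For $x\ge2$, both $M_x^-$ and $M_{x-1}$ are functions of $\bar h_{x-1}$, and $c_x<c_{x-1}$. So $M_x^-\le M_{x-1}$, that is, $M_x\le M_{x-1}+D_x$. As $M_1=D_1$, induction gives
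\begin{equation}\label{eq:D3}
M_x\le D:=\sum_{x'}D_{x'}\qquad\text{for every }x .
\end{equation}

Now decompose
\[
\Omega_x=K\Omega_xK+(\one-K)\Omega_x+\Omega_x(\one-K)-(\one-K)\Omega_x(\one-K).
\]
Take the trace against $W$ and average over $\xi$. The last term can be dropped because $W\ge0$. For the first, use $W\le\one-B$, then \eqref{eq:D1} and $\one-B\ge0$. Since $\Ex_\xi[\one-K]=y_x(\one+y_x)^{-1}$, we get
\[
\Tr[\Omega_xW]\le\Tr[D_x(\one-B)]+2\operatorname{Re}\Tr\big[y_x(\one+y_x)^{-1}\Omega_xW\big].
\]
The last trace pairs $y_x^{1/2}(\one+y_x)^{-1}\Omega_x$ with $P_xWy_x^{1/2}$. By the Cauchy--Schwarz inequality,
\begin{align*}
2\operatorname{Re}\Tr\big[y_x(\one+y_x)^{-1}\Omega_xW\big]
&\le2r_x\big\|P_xWy_x^{1/2}\big\|_2^2+\frac1{2r_x}\big\|y_x^{1/2}(\one+y_x)^{-1}\Omega_x\big\|_2^2\\
&=\tfrac38\Tr[M_xWP_xW]+\tfrac12\Tr\big[h_xy_x(\one+y_x)^{-2}\big].
\end{align*}
By \eqref{eq:D3} and $\sum_xP_x\le\one$, the terms $\frac38\Tr[M_xWP_xW]$ sum to at most $\Tr[DB]$. This cancels $-\sum_x\Tr[D_xB]$. With \eqref{eq:D2}, we arrive at
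\[
\Tr[\Omega W]\le\sum_x\Tr\Big[h_x\,\frac{2+3y_x}{2(1+y_x)^2}\Big].
\]
For scalar $y\ge0$, we have $36(1+y)^4-(2+3y)^2(9+4y+4y^2)=20y+71y^2+60y^3\ge0$. Hence
\[
\frac{2+3y}{2(1+y)^2}\le\Big(1+\frac49y(1+y)\Big)^{-1/2}.
\]
Finally, $\frac49y_x(\one+y_x)=\frac49\bar h_x/c_x=\bar h_x/(12r_x)$, which proves \eqref{eq:goal}.
\end{proof}

\section{Proof of Converse Bound}\label{sec:conv}

We turn a test on $FG$ into a test on the output. The construction is in the spirit of the Hayashi--Nagaoka inequality \cite{HN03}, but it keeps the coefficient of the acceptance probability equal to one.

\begin{proof}[Proof of converse in Theorem~\ref{theo:channel}]
Let $\Sigma=\one_F\otimes\Omega_G$ and $P=\{\Omega>5\Sigma\}$. Put $\tau_U=\Lambda_U(\Omega)$ and $Y_U=\Lambda_U(P)\ge0$. The function
\[
f(z):=4-\frac4{1+z}-z=1-\frac{(1-z)^2}{1+z}=\frac{z(3-z)}{1+z}
\]
satisfies $f(z)\le\min\{1,3z\}$ for $z\ge0$. So $T_U:=f(Y_U)_+$ obeys $0\le T_U\le\one$ and $f(Y_U)\le T_U\le3Y_U$. Therefore
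\begin{equation}\label{eq:c0}
\Delta\ge\Ex\Tr[(\tau_U-\Omega_G)T_U]\ge4-4\,\Ex\Tr\big[\tau_U(\one+Y_U)^{-1}\big]-\Ex\Tr[\tau_UY_U]-3\Tr[\Sigma P].
\end{equation}

To bound the first expectation, consider the row operator $[\,\one\ \ J_U^\dagger P\,]$. Its product with its adjoint is $\one+Y_U$, so $(\one+Y_U)^{-1/2}[\,\one\ \ J_U^\dagger P\,]$ is a contraction. Applying it to the pair $(J_U^\dagger w,Pw)$, for a vector $w$ in $FG$, gives
\[
\big\|(\one+Y_U)^{-1/2}J_U^\dagger(\one+P)w\big\|^2\le\|J_U^\dagger w\|^2+\|Pw\|^2 .
\]
The right-hand side has mean $\langle w|(\one+P)|w\rangle$. Hence $\Ex[J_U(\one+Y_U)^{-1}J_U^\dagger]\le(\one+P)^{-1}=\one-P/2$, and
\begin{equation}\label{eq:c1}
\Ex\Tr\big[\tau_U(\one+Y_U)^{-1}\big]\le1-\tfrac12\Tr[\Omega P].
\end{equation}

For the second expectation, let $\tilde\rho=\one_A\otimes\rho_E/d$ and $\tilde\omega=\one_{A'}\otimes\omega_C/d$. By \eqref{eq:dom}, $\tilde\rho\ge\rho/d^2$. Thus
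\[
\Omega^\circ=\rho\otimes\omega-\tilde\rho\otimes\omega-\rho\otimes\tilde\omega+\tilde\rho\otimes\tilde\omega\le(1-d^{-2})\Omega+d^{-2}\Sigma,
\]
that is, $\beta\Omega^\circ\le\Omega+(\beta-1)\Sigma$. Lemma~\ref{lemm:moments} now gives
\begin{equation}\label{eq:c2}
\Ex\Tr[\tau_UY_U]=\Tr[\Sigma P]+\beta\Tr[\Omega^\circ P]\le\Tr[\Omega P]+\beta\Tr[\Sigma P].
\end{equation}
Inserting \eqref{eq:c1} and \eqref{eq:c2} in \eqref{eq:c0}, we obtain
\[
\Delta\ge\Tr[\Omega P]-(3+\beta)\Tr[\Sigma P]\ge\Tr(\Omega-5\Sigma)_+=\Pr[\Zm_\Omega>\log5].\qedhere
\]
\end{proof}

\section{Proof of Relations between Spectra}\label{sec:spectra}

The variables $\sZ^+$ and $\sZ^-$ come from one construction. Let $(a_\lambda)$ be positive semi-definite operators indexed by finitely many real numbers, with sum $a$ of unit trace. Order the indices either increasingly or decreasingly, and let $\bar a_\lambda$ be the partial sum up to and including $a_\lambda$. Define
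\begin{equation}\label{eq:family}
\Ex f(\sX)=\sum_\lambda\Tr[a_\lambda f(\lambda+\log a)],\qquad\Ex f(\hX)=\sum_\lambda\Tr[a_\lambda f(\lambda+\log\bar a_\lambda)].
\end{equation}
The operators $h_x$, indexed by $-\log r_x$ in increasing order, give $(\sX,\hX)=(-\sZ,-\sZ^+)$. The operators $k_y$, indexed by $-\log s_y$ in decreasing order, give $(\sX,\hX)=(\sZ,\sZ^-)$. We call a family a \emph{product} if $a_\lambda=\sum_{\lambda'+\lambda''=\lambda}a'_{\lambda'}\otimes a''_{\lambda''}$, with all three families ordered in the same direction. Both families of a state $\rho'\otimes\rho''$ are products.

\begin{lemm}\label{lemm:partial}
The variables in \eqref{eq:family} have the following properties.
\begin{enumerate}
\item[(a)] $\hX+\sL\preceq\sX+\sL$ and $\Ex\sX-\Ex\hX\le1$.
\item[(b)] $\Gamma_{2u}(\sX+\sL,\hX+\sL)\le2\e^{-u}$ for all $u\ge0$.
\item[(c)] Suppose that the family is a product. Let $\Xi$ be a random variable such that $z\mapsto\Pr[\log z+\Xi>0]$ is operator monotone on $[0,\infty)$. Then for all $t$,
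\[
\Pr[\hX+\Xi>t]\ge\Pr[\sX>t]-(5.78+\Ex\,\Xi_-)\big(Q(\sX')+Q(\sX'')\big).
\]
\end{enumerate}
\end{lemm}

\begin{proof}
We have
\begin{equation}\label{eq:logistic}
\Pr[\hX+\sL>t]=\sum_\lambda\Tr\Big[a_\lambda\,\frac{\bar a_\lambda}{\bar a_\lambda+\e^{t-\lambda}}\Big].
\end{equation}
By operator monotonicity, this does not decrease when $\bar a_\lambda$ is replaced by a larger operator. Replacing it by $a$ proves the first claim in (a).

For $\delta\ge0$ and $\theta\in(0,1]$, put
\[
b_\lambda=\bar a_\lambda-(1-\theta)a_\lambda+\delta a,\qquad\chi_\delta(\theta)=\sum_\lambda\Tr[a_\lambda\log b_\lambda].
\]
The support of $b_\lambda$ contains that of $a_\lambda$ and does not depend on $\theta$. Each summand is the $\theta$-derivative of $\Tr[b_\lambda\log b_\lambda-b_\lambda]$. The integral over $\theta$ therefore telescopes from $\delta a$ to $(1+\delta)a$:
\begin{equation}\label{eq:telescope}
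\int_0^1\chi_\delta(\theta)\dd\theta=\Tr[a\log a]-1+(1+\delta)\log(1+\delta)-\delta\log\delta .
\end{equation}
Moreover,
\[
\chi_\delta'(\theta)=\sum_\lambda\int_0^\infty\Tr\big[a_\lambda(b_\lambda+s)^{-1}a_\lambda(b_\lambda+s)^{-1}\big]\dd s .
\]
This is nonnegative, and it is nonincreasing in $\delta$ because both resolvents are. Hence $\chi_0$ is nondecreasing in $\theta$, and $\chi_\delta-\chi_0$ is nonincreasing in $\theta$. By \eqref{eq:telescope}, the first fact gives $\chi_0(1)\ge\Tr[a\log a]-1$, which completes (a). The second, with $\log(1+z)\le\sqrt z$, gives
\[
\chi_\delta(1)-\chi_0(1)\le(1+\delta)\log(1+\delta)-\delta\log\delta=\int_0^\delta\log(1+1/s)\dd s\le2\sqrt\delta .
\]

For (b), take $\delta=\e^{-2u}$, and define $\sX_\delta$ like $\hX$ with $\bar a_\lambda+\delta a$ in place of $\bar a_\lambda$. This operator dominates both $\delta a$ and $\bar a_\lambda$. By \eqref{eq:logistic}, $\Pr[\sX_\delta+\sL>t]$ is thus at least $\Pr[\sX+\sL>t+2u]$ and at least $\Pr[\hX+\sL>t]$. So
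\[
\Gamma_{2u}(\sX+\sL,\hX+\sL)\le\int\big(\Pr[\sX_\delta+\sL>t]-\Pr[\hX+\sL>t]\big)\dd t=\Ex\sX_\delta-\Ex\hX=\chi_\delta(1)-\chi_0(1)\le2\e^{-u}.
\]

For (c), note that $\sX$ has the law of $\sX'+\sX''$, and that $\bar a_{\lambda'+\lambda''}\ge\bar a'_{\lambda'}\otimes\bar a''_{\lambda''}$. With $f(z)=\Pr[\log z+\Xi>0]$, operator monotonicity gives
\[
\Pr[\hX+\Xi>t]\ge\sum_{\lambda',\lambda''}\Tr\big[(a'_{\lambda'}\otimes a''_{\lambda''})\,f(\e^{\lambda'+\lambda''-t}\,\bar a'_{\lambda'}\otimes\bar a''_{\lambda''})\big]=\Pr[\hX'+\hX''+\Xi>t].
\]
Couple $\sX'$ with $\hX'$ through their quantiles, and put $\zeta'=(\sX'-\hX')_+$. By (a) and the triangle inequality,
\[
\Ex\zeta'=\Gamma_0(\sX',\hX')\le\Gamma_0(\sX',\sX'+\sL)+\Gamma_0(\sX'+\sL,\hX'+\sL)+\Gamma_0(\hX'+\sL,\hX')\le1+2\log2 .
\]
Do the same, independently, for the second factor. If $\sX'+\sX''>t\ge\hX'+\hX''+\Xi$, then
\[
t<\sX'+\sX''\le t+2\zeta'+\Xi_-\qquad\text{or}\qquad t<\sX'+\sX''\le t+2\zeta''+\Xi_- .
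\]
The variable $\sX''$ is independent of $(\sX',\zeta',\Xi)$, so the first event has probability at most $(1+2\Ex\zeta'+\Ex\,\Xi_-)Q(\sX'')$. The second is bounded in the same way with $Q(\sX')$. Since $3+4\log2<5.78$, this proves (c).
\end{proof}

Next we relate $\Zm$ to $\sZ^-$. The identity for the mean below is a form of Frenkel's integral formula \cite{Fre23}. The eigenvalue count in the proof is the Birman--Schwinger principle.

\begin{lemm}\label{lemm:BS}
For every bipartite state, $\Ex\Zm=\Ex\sZ-1$ and $\sZ^-+\log\Theta+\sL\preceq\Zm+\sL$.
\end{lemm}

\begin{proof}
On the support of $\rho$, define for $z\ge0$
\[
M(z):=\rho^{1/2}\frac z{z+\sigma}\rho^{1/2}=\sum_y\frac z{z+s_y}\,k_y .
\]
Let $n_+$ count positive eigenvalues with multiplicity, and fix $c>0$. For $z>0$, the operators $(\sigma+z)^{-1/2}\rho(\sigma+z)^{-1/2}$ and $M(z)/z$ have the same nonzero eigenvalues. By Sylvester's law of inertia,
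\[
\Tr(\rho-c\sigma)_+=c\int_0^\infty n_+\big(\rho-c(\sigma+z)\big)\dd z=c\int_0^\infty n_+\big(M(z)-cz\big)\dd z .
\]
The function $z\mapsto\Tr(M(z)-cz)_+$ is Lipschitz, and it vanishes at $z=0$ and for $z\ge1/c$. Its derivative is
\[
\Tr\big[M'(z)\{M(z)>cz\}\big]-c\,n_+\big(M(z)-cz\big),
\]
except at the finitely many zeros of the nonzero rational function $\det(M(z)-cz)$. Integrating the derivative, we obtain
\[
\Tr(\rho-c\sigma)_+=\int_0^\infty\Tr\big[M'(z)\{M(z)>cz\}\big]\dd z .
\]
Here $M'(z)=\sum_ys_y(z+s_y)^{-2}k_y\ge0$. As $c$ is arbitrary, this identifies the law of $\Zm$:
\begin{equation}\label{eq:lawZm}
\Ex f(\Zm)=\int_0^\infty\Tr\big[M'(z)\,f(\log M(z)-\log z)\big]\dd z .
\end{equation}
The two integrals
\[
\int_0^\infty\Tr[M'\log M]\dd z=\Tr[\rho\log\rho]-1,\qquad\int_0^\infty\Tr[M']\log z\dd z=\sum_y\Tr[k_y]\log s_y=\Tr[\rho\log\sigma]
\]
converge absolutely, and they give $\Ex\Zm=\Ex\sZ-1$.

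Since the $s_y$ increase, $M(z)/z\ge\bar k_y/(z+s_y)$ for every $y$. Use \eqref{eq:lawZm} and operator monotonicity, and substitute $\theta=s_y/(z+s_y)$ in the $y$-th term. This gives
\[
\Pr[\Zm+\sL>t]=\int_0^\infty\Tr\Big[M'(z)\frac{M(z)}{M(z)+\e^tz}\Big]\dd z\ge\sum_y\int_0^1\Tr\Big[k_y\,\frac{\theta\bar k_y}{\theta\bar k_y+\e^ts_y}\Big]\dd\theta .
\]
The right-hand side is $\Pr[\sZ^-+\log\Theta+\sL>t]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:relation}]
The first relation in \eqref{eq:order} follows from the argument of \cite{NS09}; see also \cite{CL26}. For a projection $T$,
\[
\Tr[\rho(\one-T)]+\e^t\Tr[\sigma T]\ge\sum_{x,y}\Big(r_x\|P_x(\one-T)\Pi_y\|_2^2+\e^ts_y\|P_xT\Pi_y\|_2^2\Big)\ge\sum_{x,y}\frac{r_x\,\e^ts_y}{r_x+\e^ts_y}\|P_x\Pi_y\|_2^2 .
\]
The last sum is $\Pr[\sZ+\sL\le t]$. For $T=\{\rho>\e^t\sigma\}$, the left-hand side is $\Pr[\Zm\le t]$. Next, Lemma~\ref{lemm:partial}(a) for $(-\sZ,-\sZ^+)$ gives $\sZ+\sL\preceq\sZ^++\sL$ and $\Ex\sZ^+\le\Ex\sZ+1$. Together with \eqref{eq:noise} and Lemma~\ref{lemm:BS}, this proves \eqref{eq:order} and \eqref{eq:mean}.

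For \eqref{eq:tail}, apply the triangle inequality to the chain
\begin{align*}
\Gamma_{u+\log24}(\sZ^++\sN,\sZ^++\sL)&\le\Ex(-\log\Theta-u)_+=\e^{-u}&&\text{by \eqref{eq:noise}},\\
\Gamma_{2u}(\sZ^++\sL,\sZ+\sL)&\le2\e^{-u}&&\text{by Lemma~\ref{lemm:partial}(b) for }(-\sZ,-\sZ^+),\\
\Gamma_{2u}(\sZ+\sL,\sZ^-+\sL)&\le2\e^{-u}&&\text{by Lemma~\ref{lemm:partial}(b) for }(\sZ,\sZ^-),\\
\Gamma_u(\sZ^-+\sL,\Zm+\sL)&\le\Ex(-\log\Theta-u)_+=\e^{-u}&&\text{by Lemma~\ref{lemm:BS}},\\
\Gamma_u(\Zm+\sL,\Zm)&\le\Ex(\sL-u)_+\le\e^{-u}.&&\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:product}]
The middle inequality is \eqref{eq:order}. Note that $Q(\sZ)\le\eta/2$.

For the upper bound, apply Lemma~\ref{lemm:partial}(c) to $(-\sZ,-\sZ^+)$ at threshold $-t$, with $\Xi=-\sN$. The function $\Pr[\log z-\sN>0]=1-(1+z/12)^{-1/2}$ is operator monotone. Taking complements,
\[
\Pr[\sZ^++\sN>t]\le\Pr[\sZ\ge t]+(5.78+\log96)\eta\le\Pr[\sZ>t]+11\eta .
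\]

For the lower bound, apply Lemma~\ref{lemm:partial}(c) to $(\sZ,\sZ^-)$ with $\Xi=\log\Theta+\sL$. The function $\Pr[\log z+\Xi>0]=\int_0^1\frac{\theta z}{1+\theta z}\dd\theta$ is operator monotone, and $\Ex\,\Xi_-\le1+\log2$. With Lemma~\ref{lemm:BS}, this gives
\[
\Pr[\Zm+\sL>t]\ge\Pr[\sZ>t]-7.5\eta .
\]
It remains to remove $\sL$. Condition on its sign and use \eqref{eq:order} with an independent copy $\sL'$:
\begin{align*}
2\Pr[\Zm+\sL>t]&\le\Pr[\Zm>t]+\Pr[\sZ+\sL'+|\sL|>t]\\
&\le\Pr[\Zm>t]+\Pr[\sZ>t]+(1+3\log2)\,Q(\sZ).
\end{align*}
The last term is at most $1.6\eta$. Hence $\Pr[\Zm>t]\ge\Pr[\sZ>t]-17\eta$.
\end{proof}

\section{Application: Decoupling by the Best Unitary}\label{sec:best}

For a fixed unitary $U$ on $A=A_1C$, let
\[
\Delta_U:=\frac12\Big\|\Tr_{A_1}[U\rho_{AE}U^\dagger]-\frac{\one_C}{|C|}\otimes\rho_E\Big\|_1 .
\]
Let $\ell_*^\eps(A|E)_\rho$ be the largest divisor $|C|$ of $|A|$ for which $\Delta_U\le\eps$ for some $U$.

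\begin{theo}\label{theo:best}
Let $V(A|E)_\rho>0$ and $\eps\in(0,1)$, and write $\ell_*^\eps=\ell_*^\eps(A^n|E^n)_{\rho^{\otimes n}}$. Then
\begin{equation}\label{eq:best}
R_n(\eps)-O(1)\le\log\ell_*^\eps\le R_n(\eps)+\tfrac14\log n+O(1).
\end{equation}
If $\rho_{AE}$ commutes with $\one_A\otimes\rho_E$, then $\log\ell_*^\eps=R_n(\eps)+O(1)$. If $\rho_{AE}$ is pure, then $\log\ell_*^\eps=R_n(\eps)+\frac14\log n+O(1)$.
\end{theo}

\begin{remark}
For privacy amplification, a second-order converse valid for all hash functions is given in \cite{RT26}. The gain on pure states comes from the counting argument behind the term $-\frac12\log n$ in lossless source coding \cite{Str62,KV14}. The gain also shows that \eqref{eq:main-conv} fails for individual unitaries, whatever constant replaces $\log5$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{theo:best}]
Some unitary does at least as well as the average, so the lower bound in \eqref{eq:best} follows from Proposition~\ref{prop:third}. We keep the notation $t,z_n,\sZ_n$ of its proof, and write $\rho_n=\rho^{\otimes n}$ and $\sigma_n=\sigma^{\otimes n}$.

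\emph{Upper bound.} Let $X\ge0$ act on $A^nE^n$, and put $Y=|A_1|\Tr_{A_1}[UXU^\dagger]$. By \eqref{eq:dom}, $UXU^\dagger\le\one_{A_1}\otimes Y$. Use the test $Y(\one+Y)^{-1}$, which is at most $Y$. Operator monotonicity gives
\begin{equation}\label{eq:fixed}
\Delta_U\ge\Tr\big[\rho_nX(\one+X)^{-1}\big]-\e^t\Tr[\sigma_nX].
\end{equation}
Take $X=\sqrt n\,\{\rho_n>\sqrt n\,\e^t\sigma_n\}$. By Lemmas~\ref{lemm:product} and~\ref{lemm:BE}, uniformly in $t$ and $U$,
\[
\Delta_U\ge\Pr\big[\Zm_{\rho_n}>t+\tfrac12\log n\big]-n^{-1/2}\ge\Pr\big[\sZ_n>t+\tfrac12\log n\big]-O(n^{-1/2}).
\]
By \eqref{eq:invert}, $\Delta_U\le\eps$ forces $t\ge z_n-\frac12\log n-O(1)$. Now \eqref{eq:convert} gives the upper bound in \eqref{eq:best}.

\emph{Commuting states.} Take $X=\big((\e^{-t}\rho_n\sigma_n^{-1})^{1/2}-\one\big)_+$ in \eqref{eq:fixed}. In a common eigenbasis, we find
\[
\Delta_U\ge\Ex\Big[\big(1-\e^{-(\sZ_n-t)/2}\big)^2\,\one_{\sZ_n>t}\Big]\ge\Pr[\sZ_n>t]-2Q(\sZ_n)\sum_{j\ge0}\e^{-j/2}.
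\]
The last term is $O(n^{-1/2})$. So $\Delta_U\le\eps$ forces $t\ge z_n-O(1)$, as claimed.

\emph{Pure states.} Let $d=|A|$. Write the $n$-copy vector in Schmidt form as $\psi=\sum_i\sqrt{p_i}\,|i\rangle|e_i\rangle$, with $p_1\ge p_2\ge\cdots$. Then $\sZ_n=-\log p_i$ with probability $p_i$. Its mean is $n$ times the entropy of $\rho_A$, and this entropy is below $\log d$ because $V>0$.

By \eqref{eq:invert}, choose $s=z_n+O(1)$ with $\Pr[\sZ_n>s]\le\eps-n^{-1/2}$. The number $m_0\ge1$ of indices with $p_i\ge\e^{-s}$ satisfies
\[
m_0=\Ex\big[\e^{\sZ_n}\one_{\sZ_n\le s}\big]\le\e^sQ(\sZ_n)\sum_{j\ge0}\e^{-j}=O(\e^{z_n}/\sqrt n).
\]
In particular $2m_0\le d^n$ for large $n$. Let $|C|$ be the largest power of $d$ for which $m:=d^n/|C|^2\ge2m_0$. Then $m$ is an integer, and $m<2d^2m_0$. Hence
\begin{equation}\label{eq:pure-t}
t=\log m\le z_n-\tfrac12\log n+O(1).
\end{equation}

Write $A_1=A_2C'$ with $|A_2|=m$ and $|C'|=|C|$. Split $\psi=\psi_1+\psi_2+\psi_3$ according to $i\le m_0$, $m_0<i\le d^n/2$ and $i>d^n/2$. Choose a unitary $U$ as follows. For $i\le m_0$, let $U|i\rangle=|i\rangle_{A_2}|\Psi\rangle_{C'C}$, with $|\Psi\rangle$ maximally entangled. For $m_0<i\le d^n/2$, let $U|i\rangle$ lie in $\mathrm{span}\{|j\rangle_{A_2}:j>m_0\}\otimes C'C$. This is possible because that space has dimension $(m-m_0)|C|^2\ge d^n/2$.

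The vectors $U\psi_1$ and $U\psi_2$ have orthogonal supports on $A_2$, so their cross terms vanish under $\Tr_{A_1}$. The output of $\psi_1$ is
\[
\frac{\one_C}{|C|}\otimes\sum_{i\le m_0}p_i|e_i\rangle\langle e_i|\le\frac{\one_C}{|C|}\otimes\rho_E^{\otimes n}.
\]
The output of $\psi_2$ has trace $\|\psi_2\|^2$, and removing $\psi_3$ changes the input by at most $2\|\psi_3\|$ in trace norm. Since $X\mapsto\Tr X_+$ is subadditive,
\[
\Delta_U\le\|\psi_2\|^2+2\|\psi_3\|\le\eps-n^{-1/2}+2\|\psi_3\| .
\]
For $i>d^n/2$ we have $p_i<2/d^n$. So $\|\psi_3\|^2\le\Pr[\sZ_n>n\log d-\log2]$, which is exponentially small by Hoeffding's inequality. Thus $\Delta_U\le\eps$ for large $n$. By \eqref{eq:convert} and \eqref{eq:pure-t}, $\log\ell_*^\eps\ge R_n(\eps)+\frac14\log n-O(1)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For decoupling by a $2$-design, the measured smooth min-entropy at the prescribed error gives the number of remaining qubits, up to rounding and a gap whose average over the error is a universal constant. For i.i.d.\ states with positive variance, the gap is bounded at each fixed error, and the expansion has no $\log n$ term.

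Two questions remain. We have not determined the $n^{-1/2}$ correction to the error in Proposition~\ref{prop:normal}. For the best unitary, we know the coefficient of $\log n$ for pure states and for commuting states. For other states, we only know that the gain over a random unitary lies between $O(1)$ and $\frac14\log n+O(1)$.

\end{document}
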